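# Perfect diffusion is a lookup table – With normalization, it is still lower-dimensional

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model is called perfect if its network computes the score of some data distribution exactly. Perfect models are known to be computationally limited. This paper asks which of them exist, allowing any finite depth and width. For networks built from arithmetic, thresholds and exponentials, which include ReLU, sigmoid, SiLU and softmax attention, we characterize the noised densities that can occur. In particular, a bounded data distribution has a perfect network if and only if it has finite support, and the network is then equivalent to one attention head. Normalization layers break this conclusion, since they can represent a sphere. We prove that even with roots and logarithms, bounded data must lie on finitely many lower-dimensional manifolds. The first result holds even if a different network is used at each noise level. Neither assumes any regularity of the data.

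## 1. Introduction

A diffusion model generates data by following the score of a noised distribution, with a neural network standing in for the score. Liu [1] called the model *perfect* when the two agree exactly, and argued that perfect models with shallow networks solve only $\mathsf{TC}^0$ problems. Later work develops this limitation for reasoning and video prediction [2, 3]. These arguments start by supposing that some finite network equals the score of some distribution. For which distributions can that be true?

The standard example is a finite list of points. Its score is a softmax over the list, and sampling returns an entry of the list [4]. Gaussian mixtures and certain products of them also have explicit scores [5]. The score obeys the viscous Burgers equation [6, 7], whose explicit solutions have long been tabulated [8]. One might expect a deep network to reach far beyond these examples, since each layer of nested exponentials creates new functions. Indeed, the score of any compactly supported distribution can be *approximated* by networks [9].

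The obstructions we know of are narrow. A score is analytic, so a pure ReLU network can only be perfect for a possibly degenerate Gaussian. Miyatake [10, Lemma B.3] shows that the score of a nontrivial bounded reweighting of a Gaussian is not entire, but sigmoid and softmax are not entire either. Liouville's theory of integration rules out particular examples, such as the uniform distribution on an interval. To our knowledge, no earlier result treats arbitrary distributions together with arbitrary deep networks.

In this paper, we prove two such results. For bounded data they give the first two rows below, and an example gives the third.

| Gates available | Bounded data with a perfect network |
|---|---|
| arithmetic, thresholds, $\exp$ | exactly the finitely supported distributions |
| also $\log$ and roots | only lower-dimensional supports; the 2-sphere occurs |
| also the Gaussian error function | the solid cube occurs |

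Both proofs first use the growth of the density in complex space to remove nested exponentials, then use the Burgers equation to constrain what remains. The first step builds on the differential algebra of Ax and Rosenlicht [11, 12]. Studying networks through their complex singularities goes back to Fefferman [13]. Our pole calculation is the singular-manifold method of Weiss, Tabor and Carnevale [14], and the asymptotic argument in Section 4 is in the spirit of [15].

## 2. Setup

### 2.1 Diffusion modeling

Let $\rho_0$ be a probability distribution on $\mathbb R^d$. For a conditional model, fix the prompt. Let $\rho_t$ be the law of the forward process
$$dx_t=-\tfrac12\beta(t)x_t\,dt+\sqrt{\beta(t)}\,dW_t .$$
Put $\alpha_t=\exp(-\frac12\int_0^t\beta)$, and call $s=\alpha_t^{-2}-1$ the **noise level**. Define
$$u(x,s)=(2\pi s)^{-d/2}\int e^{-|x-z|^2/2s}\,\rho_0(dz),\qquad p=\nabla_x\log u .$$
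Then $p(x,s)=\alpha_t(\nabla\log\rho_t)(\alpha_tx)$, so we work with $p$ and call it the score. The heat equation $\partial_su=\frac12\Delta u$ gives the Burgers equation
$$\partial_sp=\tfrac12\nabla(\operatorname{div}p+p\cdot p)=\tfrac12\Delta p+(p\cdot\nabla)p. \tag{1}$$
Dot products are always bilinear, even for complex vectors.

For fixed $s$, the function $u$ is entire on $\mathbb C^d$, with $\log|u|\le C(1+|x|^2)$. If $\rho_0$ has bounded support, we also use
$$Z(x,s)=(2\pi s)^{d/2}e^{x\cdot x/2s}u=\int e^{(x\cdot z-|z|^2/2)/s}\rho_0(dz).$$
For all complex $x$ and $s\ne0$, it satisfies
$$\log|Z|\le C(1+|x|)/|s|. \tag{2}$$

### 2.2 Networks

A **network** is a finite acyclic circuit with arbitrary real constants, evaluated exactly.

- A **plain network** has gates $+,-,\times,\div,\exp$ and the threshold $a\mapsto\mathbf 1[a>0]$. This covers ReLU, max-pooling, sigmoid, tanh, SiLU, the tanh form of GELU, and softmax attention.
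- An **elementary network** may also use $\log$, and hence roots. This adds softplus, LayerNorm, RMSNorm and GroupNorm.

Undefined operations return $0$. Every nonempty open set contains a ball on which all thresholds are constant and all gates are analytic. To find one, go through the gates in order, shrinking the ball until each argument is identically zero or has no zeros.

### 2.3 Algebraic tools

**Fact 1** [12, Theorem 1 and Proposition 4]. Let $K\subset M$ be fields whose elements are quotients of real-analytic functions on a connected open set, or germs of these. Assume both contain $\mathbb R$ and are closed under partial derivatives. Suppose $a_j,e^{a_j}\in M$ for $1\le j\le n$, and these generate an extension of $K$ of transcendence degree less than $n$. Then there are $\mathbb Q$-linearly independent reals $\gamma_1,\dots,\gamma_m$, with $m\geq1$, and integer combinations $b_1,\dots,b_m$ of the $a_j$, each with a nonzero coefficient vector, such that
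$$e^{b_1},\ \dots,\ e^{b_m},\quad v=\sum_l\gamma_lb_l\qquad\text{are algebraic over }K .$$
(The cited theorem makes the differentials $da_j-de^{a_j}/e^{a_j}$ linearly dependent over $\mathbb R$. The proposition applies after expanding the coefficients in a $\mathbb Q$-basis.)

**Fact 2** (classical; it also follows from [11]). If polynomials $f_j$ have pairwise nonconstant differences on an irreducible variety $Y\subset\mathbb C^d$, then the $e^{f_j}$ are linearly independent over the rational functions on $Y$.

**Fact 3** [16]. The real field with $\exp$ and restricted analytic functions is o-minimal and has analytic cell decomposition. We call its definable sets and functions **definable**. In particular, a definable set is a finite union of real-analytic submanifolds, and a definable function of $s$ has constant sign as $s\to0^+$.

**Fact 4** (Puiseux's theorem with parameters [17]). Call $s^{-n}g(x,s^{1/M})$ a **Puiseux function** on a ball $U$ if $g$ is real-analytic near $\overline U\times\{0\}$. After $U$ is replaced by a suitable smaller ball, any given nonzero polynomial with Puiseux coefficients splits into linear factors with complex-valued Puiseux roots.

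## 3. Main theorem

**Theorem 1.** Let $\rho_0$ be any probability distribution on $\mathbb R^d$. Suppose that for each of uncountably many noise levels $s$, some plain network agrees with $p(\cdot,s)$ on some nonempty open set. The network and the open set may depend on $s$ arbitrarily. Then:

**(a)** On some interval of noise levels,
$$u(x,s)=\sum_{j=1}^mR_j(x,s)\,e^{Q_j(x,s)}, \tag{3}$$
where $R_j$ is rational in $x$, $Q_j$ is a polynomial in $x$ of degree at most 2, and all coefficients are real-analytic in $s$.

**(b)** If $\rho_0$ has bounded support, then it has finite support.

**(c)** If $d=1$, then $\rho_0$ is a finite sum of point masses and polynomial multiples of Gaussian densities.

Conversely, each of the three forms implies the hypothesis.

**Proof.** We first flatten the network to one layer of exponentials. We then show that its poles all have residue one, which lets us integrate the score.

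*Step 1: Depth collapses.* Fix one of the given noise levels, and a ball on which the network is analytic and equals $p$. Let $K$ be the fraction field of the entire functions that are real on $\mathbb R^d$ and satisfy $\log|F|\le C(1+|x|^2)$. It is closed under derivatives and contains each $p_i$. By Hadamard's theorem on complex lines, a zero-free entire function in $K$ is $\pm e^Q$, with $Q$ real of degree at most 2. Let $E_0\subset K$ be generated by $\mathbb R(x)$ and all such $e^Q$. We claim that $p_i\in E_0$.

We show by induction on the gates that they all lie in a field
$$E=E_0(e^{a_1},\dots,e^{a_n}),\qquad a_j\in E,$$
that is closed under derivatives, with the $e^{a_j}$ algebraically independent over $K$. This suffices, since independence gives $E\cap K=E_0$.

Only a gate $e^a$ with $a\in E$ needs attention. If it is transcendental over $KE$, append it. Otherwise apply Fact 1 to $a_1,\dots,a_n,a$. The functions $v$ and $\partial_ib_l=\partial_ie^{b_l}/e^{b_l}$ are algebraic over $K$. They lie in the purely transcendental extension $KE$, so they lie in $K$.

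Let $g_l\in K$ be the norm of $e^{b_l}$, and $d_l$ its degree over $K$. Then $\nabla g_l/g_l=d_l\nabla b_l$, so
$$\sum_l\frac{\gamma_l}{d_l}\frac{\nabla g_l}{g_l}=\nabla v\quad\text{on }\mathbb C^d .$$
Taking residues along any irreducible hypersurface gives $\sum_l(\gamma_l/d_l)\operatorname{ord}g_l=0$. The $\gamma_l$ are independent, so every order is zero. Thus $g_1$ is entire and zero-free, and $b_1$ is a polynomial of degree at most 2.

Write $b_1=n_0a+\sum_j n_ja_j$. Independence of the $e^{a_j}$ forces $n_0\neq0$. After replacing each $a_j$ by $a_j/n_0$, the field contains $e^a$. This completes the induction.

*Step 2: The parameters can be chosen analytically in $s$.* We use the following observation twice. Suppose the zero set of a real-analytic function $\Phi(s,w)$ projects onto uncountably many values of $s$. The zero set is a countable union of connected analytic manifolds [18], and $s$ is nonconstant on one of them. Hence $\Phi(s,w(s))=0$ for an analytic curve $w(s)$ on some interval $I$.

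By Step 1, $p=A/B$, where $B$ and the coordinates of $A$ are finite sums of terms $cx^{\mathbf m}e^{Q(x)}$. One list of monomials $x^{\mathbf m}$ serves for uncountably many $s$. Let $w$ collect the constants $c$ and the coefficients of the $Q$'s. Apply the observation to
$$\Phi(s,w)=\int_{|x|\le1}|B_w\nabla u-A_wu|^2\,dx$$
on the open set where $B_w\not\equiv0$.

Let $k$ be the field of quotients of real-analytic functions on $I$. Normalize the exponents $Q\in k[x]$ to have no constant term. Choose a basis $Q_1,\dots,Q_r$ of the additive group they generate, and put $\theta_j=e^{Q_j}$. By Fact 2, the $\theta_j$ are algebraically independent over $k(x)$. Therefore
$$\mathcal R=k(x)[\theta_1^{\pm1},\dots,\theta_r^{\pm1}]$$
is a unique factorization domain. It is closed under $\partial_i$ and $\partial_s$, and each $p_i$ lies in its fraction field.

*Step 3: No irreducible $P\in\mathcal R$ divides $\nabla P\cdot\nabla P$.* Since $P$ is not a unit, it involves two different powers of some $\theta_j$, say $\theta_1$. Let $H$ be the field of Hahn series in $\theta_2,\dots,\theta_r$, with lexicographically ordered rational exponents and coefficients in $\overline{k(x)}$. It is algebraically closed [19], and the $\partial_i$ act on it term by term.

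By Gauss's lemma, $P$ is irreducible as a Laurent polynomial in $\theta_1$, so its roots are simple. Write $P=(\theta_1-\phi)\tilde P$, with $0\ne\phi\in H$ and $\tilde P(\phi)\ne0$. If $P$ divided $\nabla P\cdot\nabla P$, substituting $\theta_1=\phi$ would give
$$\sum_i(\phi\,\partial_iQ_1-\partial_i\phi)^2=0 .$$
Let $c\prod_{j\ge2}\theta_j^{n_j}$ be the leading term of $\phi$. Put $Q=Q_1-\sum_{j\ge2}n_jQ_j$, a nonconstant polynomial. The leading coefficient in the last identity gives
$$\sum_i(\partial_iQ-\partial_ic/c)^2=0 .$$
Expand the algebraic function $c$ at infinity, in fractional powers of $1/x_1$ with the ratios $x_i/x_1$ fixed. Each $\partial_ic/c$ has negative degree. So the top-degree part of the sum is that of $\nabla Q\cdot\nabla Q$. This is a nonzero sum of real squares, a contradiction.

*Step 4: Every pole is simple, with residue one.* Suppose $p$ has a pole of order $n\ge1$ at an irreducible $P$. Write $p=a/P^n$, where the vector $a$ is regular at $P$ and nonzero modulo $P$. By Step 3, $\nabla P\not\equiv0 \pmod P$, so taking a gradient raises the order of any pole at $P$ by exactly one.

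The identities $\partial_ip_j=\partial_jp_i$ give $a_i\partial_jP\equiv a_j\partial_iP$. Hence $a\equiv c\nabla P$ for some $c\not\equiv0$. In $h=\operatorname{div}p+p\cdot p$, the two summands have leading terms
$$-\frac{nc\,\nabla P\cdot\nabla P}{P^{n+1}}\qquad\text{and}\qquad\frac{c^2\,\nabla P\cdot\nabla P}{P^{2n}} .$$
By (1), $\nabla h=2\partial_sp$ has pole order at most $n+1$, so $h$ has pole order at most $n$. The two leading terms must therefore cancel. This forces $n=1$ and $c\equiv1$.

Let $G$ be the product of the irreducibles at which $p$ has a pole. We have shown that $p-\nabla G/G\in\mathcal R^d$.

Fix $s\in I$ outside a countable set. Then $u/G\in K$, and its logarithmic gradient is holomorphic away from an algebraic hypersurface. Its zeros and poles therefore lie on finitely many irreducible algebraic hypersurfaces. So $u/G$ is a real rational function times a zero-free entire function in $K$, and $u(\cdot,s)$ has the form (3). A second use of the observation in Step 2 makes the coefficients analytic on an interval. This proves (a).

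*Step 5: Bounded data.* Redefine $k$ for the new interval. Arrange that the $Q_j$ in (3) are distinct and have no constant terms, and that the $R_j$ are nonzero. By Fact 2, each summand solves the heat equation separately.

Suppose an irreducible $B\in k[x]$ occurs to order $n\ge1$ in the reduced denominator of some $R_j$. In the heat equation, only the Laplacian can produce a pole of order $n+2$. Its coefficient must vanish, so
$$B\ \text{ divides }\ \nabla B\cdot\nabla B. \tag{4}$$

Now let $\rho_0$ have bounded support, and fix $s$ outside a countable set. Then $Z=\sum_j\tilde R_je^{\tilde Q_j}$, where $\tilde Q_j=Q_j+x\cdot x/2s$ and $\tilde R_j=(2\pi s)^{d/2}R_j$.

We claim that every $\tilde Q_j$ is linear. On the line $x=\zeta\omega$, for generic real $\omega$, the exponents are distinct real polynomials $\kappa_j\zeta^2+\lambda_j\zeta$. If some $\kappa_j>0$, let $\zeta\to+\infty$. If some $\kappa_j<0$, let $\zeta\to\infty$ with argument $\pi/3$. In either case a single term dominates and grows like $e^{c|\zeta|^2}$, contradicting (2).

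Suppose a denominator factor $B$ exists, and let $Y$ be an irreducible component of $\{B=0\}\subset\mathbb C^d$. Since $Z$ is entire, its most singular terms along $Y$ cancel. By Fact 2, some difference $\tilde Q_i-\tilde Q_j$ with $i\neq j$ is constant on $Y$. So $Y$ is a hyperplane with a real normal vector. For generic $s$ the polynomial $B$ is squarefree, so $\nabla B$ is a nonzero multiple of this normal at generic points of $Y$. This contradicts (4).

Hence $Z=\sum_jP_j(x)e^{x\cdot z_j/s}$, with polynomials $P_j$ and real points $z_j$. By uniqueness of Fourier transforms, the measure $e^{-|z|^2/2s}\rho_0(dz)$ is supported on the $z_j$. This proves (b).

*Step 6: One dimension.* Here (4) is impossible, so the $R_j$ are polynomials. Since $u\to0$ at $\pm\infty$, comparing dominant terms shows that every $Q_j$ has a negative $x^2$ coefficient. Taking Fourier transforms at a fixed $s$ gives
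$$\hat\rho_0(\xi)=\sum_jP_j(\xi)\,e^{-c_j\xi^2/2+iz_j\xi},$$
with polynomials $P_j$ and distinct real pairs $(c_j,z_j)$. The function $\hat\rho_0$ is bounded, and a nonzero trigonometric sum does not tend to zero. So every $c_j\ge0$, and $P_j$ is constant whenever $c_j=0$. Inverting the transform proves (c).

For the converse, the distributions in (b) and (c) have noised densities of the form (3). The logarithmic gradient of (3) is a plain network away from its denominators. $\blacksquare$

**Comment.** In case (b), write $\rho_0=\sum_j\pi_j\delta_{z_j}$. Then, for all $x$ and $s$,
$$x+s\,p(x,s)=\sum_j\operatorname{softmax}_j\!\Big(\log\pi_j+\frac{x\cdot z_j-|z_j|^2/2}{s}\Big)\,z_j .$$
So a perfect plain network of any depth is equivalent to one attention head over a fixed table. The table can be much larger than the network. The uniform distribution on $\{\pm1\}^d$ has $2^d$ entries and needs only $O(d)$ gates. Theorem 1 thus describes which functions occur, and is independent of the $\mathsf{TC}^0$ bound in [1].

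**Comment.** One noise level is not enough. The density proportional to $e^{z^2/2s_0}$ on $[-1,1]$ has $Z(x,s_0)\propto\sinh(x/s_0)/x$, which has a plain score.

The rational coefficients in (a) are also necessary. In $\mathbb R^4$, the continuous mixture $\rho_0=\int_1^2\mathcal N(0,vI)\,dv$ has
$$u(x,s)=\frac{e^{-|x|^2/2(s+2)}-e^{-|x|^2/2(s+1)}}{2\pi^2|x|^2}.$$
Its denominator $x\cdot x$ satisfies (4).

## 4. Normalization layers

A square root is enough to escape Theorem 1. For the uniform distribution on the unit sphere in $\mathbb R^3$, we have $Z\propto\sinh(|x|/s)/|x|$, and so
$$x+s\,p(x,s)=\Big(\coth\frac{|x|}{s}-\frac{s}{|x|}\Big)\frac{x}{|x|}. \tag{5}$$
This is a normalization layer followed by a scalar gate. We show that no elementary network can go on to fill an open set.

**Theorem 2.** Let $\beta$ be real-analytic, and not identically zero, near $t=0$. Let $f(x,t)$ be an elementary network whose constants may be functions of $t$ that are real-analytic near $0$. Suppose $\rho_0$ has bounded support and $f(x,t)=\nabla\log\rho_t(x)$ for all $x$ and all small $t>0$. Then the support of $\rho_0$ is a finite union of real-analytic submanifolds of dimension less than $d$. In particular, it has Lebesgue measure zero, and it is finite if $d=1$.

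The hypothesis allows sinusoidal embeddings of $t$, as well as the noise scale or the log signal-to-noise ratio as inputs.

**Proof.** Inside the support, the score has a power series as $s\to0$, with an exponentially small correction. We show that the network forces the exponent of this correction to grow at most linearly in $x$, while the Burgers equation forces it to grow quadratically.

*Step 1: Reduction to a ball.* For some $N\geq1$, the noise level $s(t)$ is $t^N$ times a positive analytic function. So $\varepsilon=s^{1/N}$ is an analytic coordinate near $t=0$. The score $p$ is an elementary network in $x$ whose constants are convergent power series in $\varepsilon$. In particular, it is definable for small $\varepsilon$.

Let $\mathbb E_x$ denote expectation under the probability measure proportional to $e^{-|x-z|^2/2s}\rho_0(dz)$. Then
$$sp=\mathbb E_x[z-x],\qquad s^2(\operatorname{div}p+p\cdot p)=\mathbb E_x|z-x|^2-sd .$$
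As $s\to0$, the second quantity tends to the squared distance from $x$ to the support. So the support is definable, and by Fact 3 it suffices to show that it contains no ball.

Suppose it contains a ball $U$. Then $sp\to0$ on $U$. Put $\Omega=U\times\{0<\varepsilon<\varepsilon_0\}$. We will shrink $U$ and $\varepsilon_0$ finitely many times without comment. By Fact 3, we may thereby give any definable function a constant sign on $\Omega$, and make any finite definable case distinction uniform on $U$. In particular, we may assume all gates are analytic on $\Omega$.

*Step 2: Depth collapses again.* Let $F_0$ be the field of rational functions of $x$ whose coefficients are convergent Laurent series in $\varepsilon$. Call a real-analytic function $S$ on $\Omega$ **admissible** if
$$(sS)^n+c_1(sS)^{n-1}+\dots+c_n=0, \tag{6}$$
where $c_i$ is a polynomial in $x$ of degree at most $i$, with coefficients that are convergent power series in $\varepsilon$. Admissible functions form a $\mathbb Q$-vector space, by the usual symmetric-function argument. We claim that

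> each $p_i$ is algebraic over $F_0(e^{S_1},\dots,e^{S_r})$ for some admissible $S_1,\dots,S_r$.

Put $D=\mathbb C^d\times\{0<|\varepsilon|<\varepsilon_0\}$ and $W=(1+|x|)/|\varepsilon|^N$. Let $\mathcal E$ be the ring of functions that, for some $\varepsilon_0$, are holomorphic on $D$, real at real points, and satisfy $\log|F|\le CW$. Its fraction field $K$ is closed under derivatives and contains $F_0$. By (2), it contains each $p_i$.

Let $E_0$ be generated over $F_0$ by all $e^S$ that are algebraic over $K$ and have $S$ admissible. Go through the $\exp$ and $\log$ gates in order. Each gives a pair $(a,e^a)$, one member of which is algebraic over the field built so far. Adjoin the pair if the other member is transcendental. This gives fields $E_j=E_{j-1}(a_j,e^{a_j})$ for $1\le j\le n$, each of transcendence degree one over the last. Every gate is algebraic over $E_n$.

Suppose the pairs also have transcendence degree $n$ over $K$. Since $E_0(p_i)$ is algebraic over $K$, they have transcendence degree $n$ over $E_0(p_i)$. Hence $p_i$ is algebraic over $E_0$, as claimed.

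Otherwise, Fact 1 supplies $b_1,\dots,b_m$ and $v$. Step 3 will show that $b=b_1$ is admissible. Then $b$ is algebraic over $F_0$, and $e^b\in E_0$. If $j$ is the last index occurring in $b$, both $a_j$ and $e^{a_j}$ are algebraic over $E_{j-1}$. This is a contradiction.

*Step 3: The function $b$ is admissible.* The functions $e^{b_l}$ and $v$ satisfy polynomial equations over $\mathcal E$. Outside an analytic hypersurface $\Sigma\subset D$, they continue along every path with finitely many branches, and the $e^{b_l}$ do not vanish. So the $b_l$ continue as well.

If two continuations agree on every $e^{b_l}$ and on $v$, their values of $b_l$ differ by $2\pi i n_l$, with $n_l\in\mathbb Z$ and $\sum_l\gamma_ln_l=0$. Thus every $n_l=0$. So $b$ has finitely many branches, say $b^{(1)},\dots,b^{(\nu)}$.

Near a smooth point of $\Sigma$, each branch is single-valued in some root $\eta$ of a local equation for $\Sigma$. There $e^b$ is meromorphic, so it is a power of $\eta$ times a unit. The power is zero because $b$ is single-valued. Hence the branches are locally bounded. By Riemann's extension theorems, their elementary symmetric functions are holomorphic on $D$.

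Next we bound the continuous plurisubharmonic function $\varphi=\max_j|\operatorname{Re}b^{(j)}|$. The equation for $e^b$ bounds both $e^b$ and $e^{-b}$. It gives
$$\varphi\le CW-\log|F|,$$
where $F\in\mathcal E\setminus\{0\}$ is the product of its leading and constant coefficients. Choose $x^*$ with $F(x^*,\cdot)\not\equiv0$. Given $(x,\varepsilon)$, consider the region
$$\mathcal A=\{(x',\varepsilon'):\ |x'-x^*|\le2(1+|x-x^*|),\ \ |\varepsilon|/2\le|\varepsilon'|\le2|\varepsilon|\}.$$
It contains a product of balls centered at $(x,\varepsilon)$ of comparable volume. Since $\varphi\geq0$, the value $\varphi(x,\varepsilon)$ is at most a constant times the average of $\varphi$ over $\mathcal A$.

The average of $\log|F|$ over $\mathcal A$ is at least the average of $\log|F(x^*,\cdot)|$ over the annulus. That is at least $-C\log(1/|\varepsilon|)$, because circle means are convex in the logarithm of the radius. Therefore $\varphi=O(W)$.

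To bound $|b|$, we use a multivalued Schwarz lemma (compare [20]). Take an analytic disc in $D$, parametrized by $|\zeta|<1$, on which $\varphi\le M$ for some $M>0$. Let $a$ be a branch value at a point with $|\zeta|\le\frac12$. The function
$$\prod_j\frac{b^{(j)}-a}{b^{(j)}+\bar a-4M}$$
is holomorphic, is bounded by $1$, and vanishes at that point. So its modulus at the center is at most $\frac12$. Some branch value $w$ at the center therefore satisfies
$$|w-a|\le2^{-1/\nu}(|w-a|+6M),$$
which gives $|a|\le|w|+C_\nu M$.

Apply this first at $x=0$, moving repeatedly from $\varepsilon$ to $3\varepsilon/4$ inside the disc of radius $|\varepsilon|/2$ about $\varepsilon$. Summing a geometric series gives $b^{(j)}(0,\varepsilon)=O(|\varepsilon|^{-N})$. Then apply it to the disc $\zeta\mapsto(2\zeta x,\varepsilon)$, obtaining $b^{(j)}=O(W)$.

The $i$th symmetric function of the $sb^{(j)}$ is thus $O((1+|x|)^i)$. By Liouville's theorem and removal of the singularity at $\varepsilon=0$, it has the form required of $c_i$. Taking real parts on $\Omega$ gives (6). This finishes Step 2.

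*Step 4: An asymptotic expansion.* Call a definable analytic function on $\Omega$ **flat** if, at each fixed $x$, it is $O(s^n)$ for every $n$. At a point where this fails, o-minimality bounds its absolute value below by a power of $s$.

Derivatives of a flat function $g$ are flat, after shrinking $U$. For $\partial_sg$, integrate such a lower bound from $s=0$ to get a contradiction. If $\partial_ig$ failed to be flat at every point of a ball, Baire's theorem would give $|\partial_ig|\ge s^n$ uniformly on a smaller ball for small $s$. Integrating along a segment would contradict the flatness of $g$.

By Fact 4, an admissible $S$ is Puiseux and $O(1/s)$. Let $T$ be its **polar part**, the finite sum of its terms with negative powers of $s$. Then $e^{S-T}$ is Puiseux. Let $\mathcal T$ be the $\mathbb Q$-span of the polar parts of $S_1,\dots,S_r$. By Step 2, each coordinate $g$ of $p$ satisfies a nontrivial finite relation
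$$\sum_{i,T}c_{i,T}\,e^Tg^i=0,\qquad T\in\mathcal T,\quad c_{i,T}\text{ Puiseux}. \tag{7}$$

We claim that any nonzero definable analytic solution of (7) has the form
$$g=e^{T_0}(q+\text{flat}),\qquad T_0\in\mathcal T,\quad q\ne0\text{ Puiseux}. \tag{8}$$
The two largest terms in (7) have comparable absolute values. They have different $i$, since for $T\ne T'$ either $e^{T-T'}$ or its reciprocal is flat. So, for some $T_0\in\mathcal T$, the function $h=ge^{-T_0}$ has absolute value bounded above and below by powers of $s$.

Substitute $g=e^{T_0}h$ in (7) and divide by the largest exponential. We find that a nonzero polynomial with Puiseux coefficients takes a flat value at $h$. Factor it by Fact 4. Then $h$ differs from one of its roots by a flat function, and taking real parts proves (8).

Since $sp\to0$, formula (8) gives $p=p_0+\delta$. Here $\delta$ is flat, and $p_0$ is Puiseux of order $O(s^{-1+\eta})$ for some $\eta>0$.

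*Step 5: The correction $\delta$ cannot be zero.* Suppose it is. Fix $x\in U$, and put
$$\Lambda(\lambda)=\int e^{-\lambda|x-z|^2/2}\rho_0(dz).$$
This is entire of exponential type, and equals $(2\pi s)^{d/2}u$ at $\lambda=1/s$. Since $\partial_s\log u=\frac12(\operatorname{div}p+p\cdot p)$, the function $\Lambda'/\Lambda$ has a convergent Puiseux expansion for large real $\lambda$. By analytic continuation, it has no poles for large complex $\lambda$.

So $\Lambda$ has finitely many zeros, and Hadamard's theorem makes it a polynomial times $e^{c\lambda}$. Then $|x-z|$ is constant on the support of $\rho_0$. This is impossible, because the support contains a ball.

*Step 6: The correction cannot be nonzero either.* The coordinates of $\delta$ also satisfy relations of the form (7). Apply (8) to them and keep the largest exponential. This gives $\delta=e^T(q+\text{flat})$, with $q$ a nonzero Puiseux vector. Since $\delta$ is flat,
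$$T=-a(x)s^{-\kappa}+\text{smaller terms},\qquad a>0,\quad0<\kappa\le1 .$$

A flat Puiseux function is zero, so $p_0$ solves (1) by itself. Subtract its equation from that of $p$, divide by $e^T$, and discard flat terms. The result is
$$\big(\partial_sT-\tfrac12\nabla T\cdot\nabla T-\tfrac12\Delta T-p_0\cdot\nabla T\big)\,q=-\partial_sq+\tfrac12\Delta q+\big((\nabla T+p_0)\cdot\nabla\big)q+(q\cdot\nabla)p_0 .$$
The right side is $O(|q|/s)$, so the bracket on the left is $O(1/s)$. Its first two terms begin with $\kappa as^{-1-\kappa}$ and $-\frac12|\nabla a|^2s^{-2\kappa}$. Its other two terms are $o(s^{-1-\kappa})$. Hence
$$\kappa=1,\qquad|\nabla a|^2=2a .$$

Thus $\sqrt{2a}$ has a gradient of length one. The gradient lines of such a function are straight. Along one of them, $a=\frac12(\ell+\ell_0)^2$, where $\ell$ is arc length.

But $T$ is the polar part of an admissible $S$, and $-a=\lim_{s\to0}sS$. Setting $\varepsilon=0$ in (6) gives
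$$(-a)^n+c_1(x,0)(-a)^{n-1}+\dots+c_n(x,0)=0 .$$
On our line this is a polynomial identity in $\ell$. Its first term has degree $2n$. The term containing $c_i$ has degree at most $i+2(n-i)<2n$. This contradiction shows that the support contains no ball. $\blacksquare$

**Comment.** By (5), dimension $d-1$ is attained when $d=3$. Products of spheres give supports of every even dimension.

**Comment.** The restriction on gates is necessary. Let $\Phi$ now denote the normal distribution function. The uniform distribution on $[-1,1]^d$ has
$$u(x,s)=\prod_i\frac12\Big[\Phi\Big(\frac{x_i+1}{\sqrt s}\Big)-\Phi\Big(\frac{x_i-1}{\sqrt s}\Big)\Big].$$
The exact GELU activation is $a\Phi(a)$. So adding exact GELU makes a perfect model of the cube possible, while adding its usual tanh approximation does not.

## 5. Future work

### 5.1 Theoretical extensions

Theorem 1 is a characterization, but Theorem 2 is only a necessary condition. We do not know which manifolds occur. We conjecture that the support of a bounded distribution with a perfect elementary network is a finite union of even-dimensional real algebraic sets. We also do not know whether Theorem 2 survives arbitrary dependence of the weights on time, or whether finitely many noise levels suffice in Theorem 1.

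### 5.2 Architecture

Our results concern exact equality and give no rate of approximation. They do identify gates that change what is exactly representable: roots give spheres, and the error function gives boxes. It would be useful to know whether these gates also reduce the network size needed to approximate the scores of such data at small noise.

## 6. Conclusion

The hypothesis that a finite network computes a score exactly is restrictive before any bound is placed on depth or width. With arithmetic, thresholds and exponentials, a perfect model of bounded data samples from a finite table. With normalization layers, it can reach some curved sets, but never a set of positive volume. For these architectures, a model of full-dimensional bounded data must have some score error.
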